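# SGD and HalpernSGD on Analytic and Semialgebraic Losses: Convergence for All Step Exponents in (1/2, 1)

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that SGD and its anchored variant HalpernSGD, run with steps $\eta_0(k+1)^{-\rho}$, converge almost surely to a single critical point for every $\rho\in(1/2,1)$, on the event that the iterates stay bounded. The loss may be any real analytic function or any locally Lipschitz semialgebraic function. The noise is unbiased and has a locally bounded conditional moment of order $q>2/(2\rho-1)$. Neither convexity nor nondegeneracy is assumed. For general analytic losses and noise of constant variance, the best range known to us was $\rho>2/3$, without an anchor. The threshold $1/2$ cannot be lowered. The proof rests on a deterministic energy estimate for subgradient sequences under rough perturbations. As an application, bounded runs of the Nash-bargaining phase of NB–HalpernSGD, with analytic losses and independent mini-batches, converge at the exponent $\rho=0.5001$ chosen for that method.

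## 1 Introduction

The critical points of a neural loss usually form a continuum with singularities. A stochastic optimizer could therefore approach this set and keep wandering along it. We ask whether this happens for

$$
\theta^{k+1}=\alpha_k u+(1-\alpha_k)(\theta^k-\eta_kG_k),\qquad
\alpha_k=\frac{\alpha}{k+1},\qquad \eta_k=\frac{\eta_0}{(k+1)^\rho}. \tag{1}
$$

Here $G_k$ estimates the gradient of a loss $\mathcal L$ at $\theta^k$, the point $u$ is a fixed anchor, and $\alpha\in[0,1]$. The choice $\alpha=0$ is SGD, and $\alpha=1$ is HalpernSGD.

Foglia, Pisani and Colao [1] run HalpernSGD with $\rho=0.5001$ on a nonconvex Nash-bargaining surrogate. They note that the available theory [2], which gives convergence to the minimizer nearest to $u$, requires convexity.

Without convexity, their exponent lies outside the known range even for SGD. For analytic losses, Absil, Mahony and Andrews [3] treat noiseless descent. Tadić [4] treats SGD with $\rho>3/4$, and Dereich and Kassing [5] reach $\rho>2/3$. The latter work assumes a Łojasiewicz inequality and a gradient-like drift, and suggests that $2/3$ is the natural limit in that generality. For nonsmooth definable losses, Davis et al. [6] show that accumulation points are critical. Lai and Song [7] prove convergence of bounded deterministic subgradient sequences with steps of order $1/k$; see also Chzhen and Schechtman [8].

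There is a simple heuristic reason for the exponent $2/3$. Near a nondegenerate minimum, the noise keeps $|\nabla\mathcal L(\theta^k)|$ at order $\eta_k^{1/2}$. The accumulated drift $\sum\eta_k|\nabla\mathcal L(\theta^k)|$, which a Łojasiewicz argument would bound, is then infinite for $\rho\le2/3$. Going further requires showing that the drift cancels.

**Main Contributions.** Theorem 1 proves convergence of bounded runs of (1) for all $\rho\in(1/2,1)$, under the assumptions on the loss and the noise stated in Section 2. It covers every anchor, arbitrarily degenerate critical sets, and nonsmooth losses.

The second contribution is Theorem 2, a pathwise estimate that captures the cancellation. It shows that a perturbed subgradient sequence can barely climb, and that it cannot travel far without a change in the loss.

Several ideas come from elsewhere. Lipschitz vector fields adapted to singular sets go back to Mostowski [9] and Parusiński [10], whose stratifications underlie [7, 8]. We instead construct such fields by differentiating finite configurations of points and applying the selection theorem of Fefferman and Shvartsman [11]. We sum them along the iterates by Young's method [12]. Counting exceptional scales is in the spirit of [13], and using an iterate as the comparison point is familiar from [14].

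Section 2 states the results. Section 3 applies them to Nash bargaining, Section 4 shows that the threshold is sharp, and Section 5 concludes. The two theorems are proved in the appendices.

## 2 Method and main results

We fix a polynomially bounded o-minimal structure on the real field [15], and *definable* refers to it. The main example is $\mathbb R_{\rm an}$. It contains all semialgebraic sets and the restrictions of analytic functions to closed balls.

**Assumption 1 (loss).** The function $\mathcal L:\mathbb R^d\to\mathbb R$ is locally Lipschitz. The set-valued map $D$ is locally bounded, has closed graph, and has nonempty convex values. Along every absolutely continuous curve $y$, for almost every $t$,

$$\tfrac{d}{dt}\mathcal L(y(t))=\langle p,\dot y(t)\rangle\qquad\text{for all }p\in D(y(t)).$$

The graphs of $\mathcal L$ and $D$ over each closed ball are definable.

Thus $D$ is a conservative field in the sense of [16]. The assumption holds for analytic $\mathcal L$ with $D=\{\nabla\mathcal L\}$. It also holds for locally Lipschitz semialgebraic $\mathcal L$ with $D$ the Clarke subdifferential [6], and it is preserved under finite sums.

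**Assumption 2 (oracle).** We have $G_k=p_k+\xi_k$ with $p_k\in D(\theta^k)$. For a filtration $(\mathcal F_k)$, the vectors $\theta^k,p_k$ are $\mathcal F_k$-measurable and $\xi_k$ is $\mathcal F_{k+1}$-measurable. For some $q>2/(2\rho-1)$ and some locally bounded function $\Xi$,

$$\mathbb E[\xi_k\mid\mathcal F_k]=0,\qquad \mathbb E[|\xi_k|^q\mid\mathcal F_k]\le\Xi(\theta^k).$$

### 2.1 Stochastic part: convergence with and without the anchor

**Theorem 1 (Convergence of the iterates).** *Let $\rho\in(1/2,1)$, $\eta_0>0$, $\alpha\in[0,1]$ and $u\in\mathbb R^d$, and let (1) start at any index. Under Assumptions 1 and 2, the following holds almost surely on the event $\sup_k|\theta^k|<\infty$.*

1. *The sequence $\theta^k$ converges to a point $\theta^\infty$ with $0\in D(\theta^\infty)$.*
2. *For some path-dependent $\varepsilon>0$, we have $|\mathcal L(\theta^k)-\mathcal L(\theta^\infty)|=O(k^{-(1-\rho)-\varepsilon})$. If $\alpha=0$, then also $|\theta^k-\theta^\infty|=O(k^{-\varepsilon})$.*
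3. *If $\alpha>0$, then $\langle Y(\theta^\infty),\theta^\infty-u\rangle=0$ for every vector field $Y$ that is Lipschitz near $\theta^\infty$ and satisfies there, for some constant $C$,*
$$|\langle Y(y),p\rangle|\le C|\mathcal L(y)-\mathcal L(\theta^\infty)|\qquad\text{for all }p\in D(y).$$

Item 3 says that the limit is stationary for the distance to the anchor along every flat direction of the loss. For example, suppose that an analytic loss has a Morse–Bott critical manifold near $\theta^\infty$. The Morse–Bott lemma supplies such fields spanning its tangent space, so $u-\theta^\infty$ is normal to the manifold.

With $\alpha=0$ and $\xi_k=0$, the theorem gives convergence of bounded deterministic subgradient sequences for all $\rho\in(1/2,1)$.

### 2.2 Deterministic part: an energy estimate under rough perturbations

Put $R(y)=\frac12|y-u|^2$, and consider the family

$$f=s\mathcal L+s'R,\qquad D_f(y)=sD(y)+s'(y-u),\qquad s,s'\ge0. \tag{2}$$

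For an integer interval $I=[i,j]$, write $|I|=j-i$. We write $\operatorname{osc}_If$ for the maximum minus the minimum of $f(x_k)$ over $k\in I$.

**Theorem 2 (Energy estimate).** *Let Assumption 1 hold, and fix $u$, a closed ball $K$ and $\beta\in(0,1)$. There is a constant $C$ with the following property. Let $f$ be as in (2), let $\vartheta>0$, and let*

$$x_{k+1}=x_k-\gamma_kp_k+\zeta_k,\qquad x_k\in K,\quad p_k\in D_f(x_k),\quad \gamma_k\in[\tfrac14,1],$$

*be a finite sequence such that, for all $k$ and all $i<j$,*

$$|x_{k+1}-x_k|^2\le\vartheta,\qquad |f(x_{k+1})-f(x_k)|\le\vartheta,\qquad
\Big|\sum_{k=i}^{j-1}\zeta_k\Big|^2\le\vartheta\,(j-i)^{1+\beta}. \tag{3}$$

*Then every interval $I=[i,j]$ satisfies*

$$f(x_j)-f(x_i)\le C\vartheta|I|^\beta,\qquad
|x_j-x_i|^2\le C|I|\big(\operatorname{osc}_If+\vartheta|I|^\beta\big). \tag{4}$$

For SGD over the indices $[n,2n]$, the parameter $\vartheta$ is roughly $\eta_n^2$. The error in the squared displacement is then roughly $n^{1+\beta}\eta_n^2$. Since $\beta$ is arbitrarily small, this produces the threshold $\rho=1/2$.

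## 3 Application to the Nash-bargaining phase

Given losses $f_1,\dots,f_h$ and the output $\theta^{\rm NE}$ of a competitive phase, the method of [1] sets $u=\theta^{\rm NE}$ and $\delta_i=f_i(\theta^{\rm NE})$. It then applies (1) to

$$\mathcal L_{\rm NB}(\theta)=-\sum_{i=1}^h\log\big(\varepsilon+\operatorname{softplus}_\kappa(\delta_i-f_i(\theta))\big),\qquad \varepsilon,\kappa>0.$$

Let $\mathcal L_B$ be the same expression with the $f_i$ evaluated on a mini-batch $B$.

**Corollary 1.** *Condition on the competitive phase and let $\rho\in(1/2,1)$. Suppose that the full and mini-batch losses are analytic in $\theta$, as they are for the tanh PINN of [1]. Almost surely on the event that the iterates are bounded:*

1. *If $G_k=\nabla\mathcal L_{B_k}(\theta^k)$, with batches drawn independently from a fixed finite distribution, then $\theta^k$ converges to a critical point of $\mathbb E_B\mathcal L_B$.*
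2. *If $G_k$ satisfies Assumption 2 for $\mathcal L_{\rm NB}$ itself, then $\theta^k$ converges to a Pareto-stationary point with strictly positive weights.*

*Proof.* Both objectives are analytic, and in the first case the noise is locally bounded. Theorem 1 therefore applies. Finally, $\nabla\mathcal L_{\rm NB}=\sum_iw_i\nabla f_i$ with all $w_i>0$. ∎

The two cases differ because the surrogate is nonlinear in the losses.

## 4 Sharpness of the threshold

**Proposition 1.** *For every $\rho\in(0,1/2]$ and $\alpha\in[0,1]$, there are a polynomial loss and unbiased, locally bounded noise for which (1), started at a large index, is bounded and almost surely does not converge.*

*Proof.* Identify $\mathbb R^2$ with $\mathbb C$. Take $\mathcal L(\theta)=\frac14(|\theta|^2-1)^2$, $u=0$ and $\xi_k=\pm\mathrm i\theta^k$, with independent fair signs. Writing $\varrho_k=|\theta^k|^2$, we have

$$\theta^{k+1}=(1-\alpha_k)\big(1-\eta_k(\varrho_k-1)\mp\mathrm i\eta_k\big)\theta^k.$$

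The sequence $\varrho_k$ is deterministic. Uniformly on $[1/2,2]$, it satisfies $\varrho_{k+1}=\varrho_k-2\eta_k\varrho_k(\varrho_k-1)+o(\eta_k)$. Started from $1$ at a large index, it therefore stays in $[1/2,2]$.

The argument of $\theta^k$ has independent symmetric increments of deterministic size asymptotic to $\eta_k$. Since $\sum\eta_k^2=\infty$, their sum diverges almost surely. The increments tend to zero, so the argument does not converge modulo $2\pi$ either. ∎

## 5 Conclusion

For analytic and semialgebraic losses, bounded runs of SGD and HalpernSGD converge throughout the range $\rho\in(1/2,1)$ familiar from convex optimization.

Boundedness remains a hypothesis, as in [5–7]. Compared with [5], we assume more moments and use definability in place of a bare Łojasiewicz inequality. We do not claim that the limit is a local minimizer, or that it is the critical point nearest to the anchor. Borderline schedules such as $k^{-1/2}/\log k$ are not covered.

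## References

1. K. R. Foglia, F. S. Pisani, V. Colao. Nash-Bargaining HalpernSGD via Limited-Memory MultiLRSGA: A Two-Phase Optimizer for Multi-Objective Learning. arXiv:2609.03616.
2. V. Colao, K. R. Foglia. On the convergence of HalpernSGD. arXiv:2601.18906.
3. P.-A. Absil, R. Mahony, B. Andrews. Convergence of the iterates of descent methods for analytic cost functions. *SIAM J. Optim.* 16, 2005.
4. V. B. Tadić. Convergence and convergence rate of stochastic gradient search in the case of multiple and non-isolated extrema. *Stochastic Process. Appl.* 125, 2015.
5. S. Dereich, S. Kassing. Convergence of stochastic gradient descent schemes for Łojasiewicz-landscapes. arXiv:2102.09385.
6. D. Davis, D. Drusvyatskiy, S. Kakade, J. D. Lee. Stochastic subgradient method converges on tame functions. *Found. Comput. Math.* 20, 2020.
7. L. Lai, M. Song. On the diameter of subgradient sequences in o-minimal structures. Preprint, 2025.
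8. E. Chzhen, S. Schechtman. On convergence rates of subgradient descent on semialgebraic functions. Preprint, 2026.
9. T. Mostowski. Lipschitz equisingularity. *Dissertationes Math.* 243, 1985.
10. A. Parusiński. Lipschitz stratification of subanalytic sets. *Ann. Sci. École Norm. Sup.* 27, 1994.
11. C. Fefferman, P. Shvartsman. Sharp finiteness principles for Lipschitz selections. *Geom. Funct. Anal.* 28, 2018.
12. L. C. Young. An inequality of the Hölder type, connected with Stieltjes integration. *Acta Math.* 67, 1936.
13. J. Cheeger, A. Naber. Lower bounds on Ricci curvature and quantitative behavior of singular sets. *Invent. Math.* 191, 2013.
14. O. Shamir, T. Zhang. Stochastic gradient descent for non-smooth optimization: convergence results and optimal averaging schemes. *ICML*, 2013.
15. L. van den Dries, C. Miller. Geometric categories and o-minimal structures. *Duke Math. J.* 84, 1996.
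16. J. Bolte, E. Pauwels. Conservative set valued fields, automatic differentiation, stochastic gradient methods and deep learning. *Math. Program.* 188, 2021.

## Appendix A. The energy estimate: derivation and theory

Throughout this appendix, $K$, $u$ and $\beta$ are fixed. A *field* on a set of pairs $(y,p)$ is a map $Z$ from that set to $\mathbb R^d$. It is *$\lambda$-Lipschitz* if $|Z(y,p)-Z(y',p')|\le\lambda|y-y'|$. *Logarithmic measure* means the measure $d\sigma/\sigma$ on $(0,\infty)$.

**Imported facts.** We use definable choice, $C^1$ cell decomposition with parameters, and the monotonicity theorem with uniform bounds in definable families [15]. Polynomial boundedness means that each definable function of one variable is $O(t^M)$ at infinity for some $M$. By inversion, a definable function that tends to zero as $t\downarrow0$ is $O(t^\chi)$ for some $\chi>0$. We also use the following theorem.

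**Proposition 2 (Finiteness principle [11]).** *There are $N,\Gamma\ge1$, depending only on $d$, with the following property. Let $F$ assign a nonempty compact convex subset of $\mathbb R^d$ to each point of a pseudometric space. If $F$ has a $\lambda$-Lipschitz selection on every subset of at most $N$ points, then it has a $\Gamma\lambda$-Lipschitz selection on the whole space.*

**Lipschitz fields at most scales.** We begin with two facts about functions of one variable.

**Lemma 1 (Logarithmic derivatives).** *Let $(h_\mu)$ be a definable family of real functions on subsets of $(0,\infty)$. There is $\lambda$ such that, for every $\mu$:*

*(a) $|\sigma h_\mu'(\sigma)|\le\lambda|h_\mu(\sigma)|$ outside a set of logarithmic measure at most $\lambda$;*

*(b) if $|h_\mu|\le1$ and $\delta>0$, then $|\sigma h'_\mu(\sigma)|\le\delta$ outside a set of logarithmic measure at most $\lambda/\delta$.*

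*Proof.* Each domain splits into a bounded number of points and open intervals on which $h_\mu$ is $C^1$ and monotone. In case (b), the integral $\int|\sigma h_\mu'|\,d\sigma/\sigma$ is thus uniformly bounded, and Markov's inequality applies.

For (a), let $E_{\mu,\lambda}$ be the set of points near which $h_\mu$ is $C^1$ and at which $|\sigma h_\mu'|>\lambda|h_\mu|$. Its number of components is bounded independently of $(\mu,\lambda)$. It suffices to find $\lambda$ such that no $E_{\mu,\lambda}$ contains an interval $[\sigma,2\sigma]$.

Suppose that such an interval exists for every $\lambda$. On it, $h_\mu$ is strictly monotone, so it has no zero on one of $[\sigma,4\sigma/3]$ and $[3\sigma/2,2\sigma]$. Across that subinterval, $|h_\mu|$ changes by a factor of at least $(4/3)^\lambda$. By definable choice, this factor can be taken to be a definable function of $\lambda$. That contradicts polynomial boundedness. ∎

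The *box* with center $(x,c)$ and radii $(r,v)$ is the set

$$\{(y,p):\ y\in K,\ p\in D_f(y),\ |y-x|\le r,\ |f(y)-c|\le v\}.$$

It is *$\delta$-good with slopes $(a,b)$* if it carries a $\lambda$-Lipschitz field $Z$ satisfying

$$|Z-b(y-x)|\le\delta r,\qquad |\langle Z,p\rangle-a(f(y)-c)|\le\delta v. \tag{5}$$

Here $\lambda$ is the constant in the next lemma. It is essential that $\lambda$ does not depend on $\delta$.

**Lemma 2 (Every long chain contains a good box).** *There are $\lambda\ge1$, $m\in\mathbb N$, and numbers $\Lambda(\delta)\ge2$ for $\delta\in(0,1)$, with the following property. Fix any $f$ in (2), any center, and radii $r_1\ge\dots\ge r_m>0$ and $v_1\ge\dots\ge v_m>0$.*

*(a) If $r_{t+1}\le r_t/\Lambda(\delta)$ for all $t$, then one of the $m$ boxes is $\delta$-good with $b=1$ and $a\in[0,\lambda]$.*

*(b) If $v_{t+1}\le v_t/\Lambda(\delta)$ for all $t$, then one of them is $\delta$-good with $a=1$ and $b\in[0,\lambda]$.*

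*Proof.* Write $(\sigma,\varsigma)=(r,v)$ in case (a) and $(\sigma,\varsigma)=(v,r)$ in case (b). In each case one slope is prescribed to be $1$; call the other the *free slope*.

Introduce a parameter $\lambda_1\ge1$. Call $(\sigma,\varsigma)$ *bad* if, for every value of the free slope in $[0,\lambda_1]$, some $N$-tuple in the box carries no $\lambda_1$-Lipschitz field satisfying (5). The constraints (5) define compact convex sets. By Proposition 2, a box that is not bad is good with $\lambda=\Gamma\lambda_1$.

The bad sets form a definable family with parameters $(s,s',x,c,\delta,\lambda_1)$. Each is therefore a union of at most $m-1$ cells whose bounding functions are continuous and monotone in $\sigma$. The number $m$ is independent of all the parameters.

Suppose that all $m$ boxes are bad. Then one cell contains two points $(\sigma_1,\varsigma_1)$ and $(\sigma_2,\varsigma_2)$ with $\sigma_2\ge\Lambda(\delta)\sigma_1$ and $\varsigma_2\ge\varsigma_1$. This cell contains the graph of a nondecreasing function $g$ on $[\sigma_1,\sigma_2]$:

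- If the cell is a graph, take its defining function.
- If it is a band with nondecreasing lower boundary, add a small positive constant to that boundary.
- If it is a band with decreasing lower boundary, take $g\equiv\varsigma_1$. The upper boundary is monotone and exceeds $\varsigma_1$ at both endpoints.

These functions $g$ range over a definable family.

At the point $(\sigma,g(\sigma))$, give the free slope the value $\sigma g'/g\ge0$. In both cases this means $b=\sigma r'/r$ and $a=\sigma v'/v$ along the graph. Wherever the free slope is at most $\lambda_1$, choose a tuple $(y_i(\sigma),p_i(\sigma))_{i\le N}$ witnessing badness. Make this choice definably in $\sigma$ and in all the parameters.

Set $Z_i=\sigma y_i'(\sigma)$. The chain rule gives, almost everywhere,

$$\frac{Z_i-b(y_i-x)}r=\sigma\Big(\frac{y_i-x}r\Big)',\qquad
\frac{\langle Z_i,p_i\rangle-a(f(y_i)-c)}v=\sigma\Big(\frac{f(y_i)-c}v\Big)'.$$

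The functions differentiated on the right are bounded by $1$. By Lemma 1(b), the $Z_i$ satisfy (5) outside a set of logarithmic measure $C/\delta$.

Apply Lemma 1(a) to $g$ and to the coordinates of the differences $y_i-y_j$. The resulting constant does not depend on $\lambda_1$, because $\lambda_1$ is a parameter of these families. We may therefore fix $\lambda_1$ larger than this constant. Outside a set of bounded logarithmic measure, the free slope is then at most $\lambda_1$ and $|Z_i-Z_j|\le\lambda_1|y_i-y_j|$.

If $\log\Lambda(\delta)$ exceeds a suitable multiple of $1/\delta$, some $\sigma\in[\sigma_1,\sigma_2]$ avoids all the exceptional sets. At that point the $Z_i$ contradict the choice of the tuple. ∎

**Summation along the iterates.** Consider a sequence as in Theorem 2, and put

$$\phi_k=f(x_k),\qquad M_k=\sum_{i<k}\zeta_i,\qquad W_k=x_k-M_k.$$

Thus $W_{k+1}-W_k=-\gamma_kp_k$.

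For $H\ge\vartheta$, call an interval *$H$-controlled* if $\phi_j-\phi_i\le H(j-i)^\beta$ on all its subintervals $[i,j]$. Define

$$\omega(I)=|I|\big(\operatorname{osc}_If+H|I|^\beta\big).$$

Both $\omega(I)$ and $\omega(I)/|I|$ increase under inclusion.

A sequence $A$ has *constant $\kappa_A$* on $I$ if $|A_j-A_i|^2\le\kappa_A\,\omega([i,j])$ on all subintervals of $I$. By (3), $M$ has constant $\vartheta/H\le1$. Hence, if $x$ has constant $\kappa\ge1$, then $W$ has constant $4\kappa$.

**Lemma 3 (Young summation).** *Let $I=[i,j]$ be $H$-controlled. Suppose that $A,B$ have constants $\kappa_A,\kappa_B$ on $I$, and that $|A_k|\le e$ there. Then, for every integer $\ell\ge0$,*

$$\Big|\sum_{k=i}^{j-1}\langle A_k,B_{k+1}-B_k\rangle\Big|
\le C\Big(2^{\ell/2}e\sqrt{\kappa_B\,\omega(I)}+2^{-\beta\ell}\sqrt{\kappa_A\kappa_B}\,\omega(I)\Big),$$

*where $C$ depends only on $\beta$.*

*Proof.* Every subinterval $J=[i',j']$ satisfies

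$$\operatorname{osc}_Jf\le\phi_{i'}-\phi_{j'}+2H|J|^\beta. \tag{6}$$

Let $n=|I|$, and let $P_\ell$ be the partition with nodes $i+\lfloor tn2^{-\ell}\rfloor$, $0\le t\le2^\ell$. If $2^\ell\le n$, its pieces have length at most $l=2^{1-\ell}n$. Summing (6) gives

$$\sum_{J\in P_\ell}\omega(J)\le l\big(\operatorname{osc}_If+3H2^\ell l^\beta\big)\le12\cdot2^{-\beta\ell}\omega(I).$$

If $2^\ell\ge n$, the nontrivial pieces are single steps, and the sum is at most $3\omega(I)$.

Let $S_\ell$ be the left-endpoint Riemann sum over $P_\ell$. By Cauchy–Schwarz,

$$|S_\ell|\le2^{\ell/2}e\sqrt{12\kappa_B\,\omega(I)}.$$

Splitting a piece $[i',j']$ at $k$ changes the Riemann sum by $\langle A_k-A_{i'},B_{j'}-B_k\rangle$. Therefore, while $2^\ell<n$,

$$|S_{\ell+1}-S_\ell|\le12\cdot2^{-\beta\ell}\sqrt{\kappa_A\kappa_B}\,\omega(I).$$

Once $2^\ell\ge n$, $S_\ell$ is the full sum. Summing the geometric series proves the lemma. ∎

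**Lemma 4 (Balance in a good box).** *Let $I=[i,j]$ be $H$-controlled, and let $x$ have constant $\kappa\ge1$ on $I$. Put $r^2=\kappa\,\omega(I)$, and take $z\in I$ and a positive $v\ge\operatorname{osc}_If$. Suppose that the box with center $(x_z,\phi_z)$ and radii $(r,v)$ is $\delta$-good with slopes $a,b\in[0,\lambda]$. Then*

$$\Big|\frac b2\big(|x_j-x_z|^2-|x_i-x_z|^2\big)+a\sum_{k=i}^{j-1}\gamma_k(\phi_k-\phi_z)\Big|
\le\delta v|I|+C_1r^2\Big(\delta^{\beta/2}+\sqrt{\frac{\vartheta}{\kappa H}}\Big), \tag{7}$$

*where $C_1$ depends only on $\lambda$ and $\beta$.*

*Proof.* All pairs $(x_k,p_k)$ with $k\in I$ lie in the box. Write $Z(x_k,p_k)=b(x_k-x_z)+E_k$. Multiplying the second inequality of (5) by $\gamma_k$ and summing gives

$$\Big|\sum_k\langle b(x_k-x_z)+E_k,\ W_{k+1}-W_k\rangle+a\sum_k\gamma_k(\phi_k-\phi_z)\Big|\le\delta v|I|.$$

The sequence $E$ has constant $4\lambda^2\kappa$ and satisfies $|E_k|\le\delta r$. By Lemma 3 with $1/\delta\le2^\ell<2/\delta$, its contribution is at most $C(\delta^{1/2}+\delta^\beta)r^2$.

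The remaining sum is

$$\sum_k\langle x_k-x_z,W_{k+1}-W_k\rangle
=\tfrac12|x_j-x_z|^2-\tfrac12|x_i-x_z|^2-\tfrac12\sum_k|x_{k+1}-x_k|^2-\sum_k\langle x_k-x_z,\zeta_k\rangle.$$

The sum of squares is at most $\vartheta|I|\le r^2\vartheta/(\kappa H)$. The last sum is at most $Cr^2\sqrt{\vartheta/(\kappa H)}$ in absolute value, by Lemma 3 with $B=M$ and $\ell=0$. Since $\vartheta\le\kappa H$, (7) follows. ∎

**The displacement bound.** We first bound displacements, assuming that climbs are controlled.

**Lemma 5.** *There is $\kappa_0\ge1$, independent of $f$, $\vartheta$, $H$ and the sequence, such that $x$ has constant $\kappa_0$ on every $H$-controlled interval.*

*Proof.* Fix $\delta$ with $C_1\delta^{\beta/2}\le1/8$, and put $\Lambda=\Lambda(\delta)$. For an $H$-controlled interval $J=[i,j]$, let

$$r(J)=|x_j-x_i|,\qquad \kappa(J)=r(J)^2/\omega(J).$$

Call $J$ *extremal* if none of its subintervals has a larger value of $\kappa$. Every interval contains an extremal one whose value is at least as large.

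Let $J=[i,j]$ be extremal with $\kappa(J)\ge16\Lambda^2$. Each step has length at most $\sqrt\vartheta\le\sqrt{\omega(J)}\le r(J)/(4\Lambda)$. Let $j'>i$ be the first index with $|x_{j'}-x_i|\ge r(J)/(4\Lambda)$. Then $x_i,\dots,x_{j'}$ lie within $r(J)/(2\Lambda)$ of $x_i$. Consequently $[i,j']$ contains an extremal interval $J'$ with

$$\kappa(J')\ge\kappa(J)/(16\Lambda^2),\qquad r(J')\le r(J)/\Lambda.$$

Suppose that $J_1$ is extremal with $\kappa(J_1)\ge(16\Lambda^2)^m$. Repeating the construction gives $J_1\supset\dots\supset J_{m+1}$. Choose $z\in J_{m+1}$. Apply Lemma 2(a) to the center $(x_z,\phi_z)$ and the radii $\big(r(J_t),\ \omega(J_t)/|J_t|\big)$, $t\le m$.

Let $J_t=[i,j]$ correspond to a good box, and write $r=r(J_t)$ and $\kappa=\kappa(J_t)$. By extremality, Lemma 4 applies to $J_t$. Since $|x_z-x_i|\le r/(2\Lambda)$, we have $|x_j-x_z|^2-|x_i-x_z|^2\ge r^2/2$. Dividing (7) by $r^2$ gives

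$$\frac14\le\frac{\lambda+1}\kappa+\frac18+\frac{C_1}{\sqrt\kappa}.$$

This bounds $\kappa(J_t)$, and hence it bounds $\kappa(J_1)\le(16\Lambda^2)^m\kappa(J_t)$. ∎

**The climbing bound.** A second extremal argument removes the assumption on climbs.

*Proof of Theorem 2.* For $J=[i,j]$, put

$$w(J)=\phi_j-\phi_i,\qquad H(J)=w(J)/|J|^\beta.$$

Now call $J$ extremal if it maximizes $H(\cdot)$ among its subintervals. It suffices to show that $H(J)\le C\vartheta$ for extremal $J$. This is the first inequality of (4), and Lemma 5 then gives the second.

Choose $\delta$, and then $\Lambda\ge\Lambda(\delta)$, so that

$$\delta+2\kappa_0C_1\delta^{\beta/2}+\frac{1+\lambda\kappa_0}\Lambda\le\frac\beta{32}. \tag{8}$$

Put $\tau=\Lambda^{-1/\beta}$.

Let $J=[i,j]$ be extremal, and write $n=|J|$, $w=w(J)$ and $H=H(J)$. Suppose that $H\ge\vartheta/\tau$. Since $w\le n\vartheta$, we have $n\ge1/\tau\ge2$. For $k\in J$, extremality on $[i,k]$ and $[k,j]$, together with the concavity of $t^\beta$, gives

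$$\beta w\,\frac{k-i}n\le\phi_k-\phi_i\le w\Big(\frac{k-i}n\Big)^\beta. \tag{9}$$

The interval $J$ is $H$-controlled. For this value of $H$, we have $\operatorname{osc}_Jf=w$ and $\omega(J)=2nw$. Set $r(J)^2=2\kappa_0nw$.

Let $n'=\lfloor\tau n\rfloor\ge\tau n/2$. By (9) and Lemma 5, every $k\in[i,i+n']$ satisfies

$$0\le\phi_k-\phi_i\le w/\Lambda,\qquad |x_k-x_i|^2\le r(J)^2/\Lambda. \tag{10}$$

By the lower bound in (9), the interval $[i,i+n']$ contains an extremal interval $J'$ with $H(J')\ge\beta\tau H/2$. Moreover, $w(J')\le w/\Lambda$ and $r(J')\le r(J)$.

Suppose that $J_1$ is extremal and that $H(J_1)/\vartheta$ exceeds a sufficiently large constant. Repeating the construction gives $J_1\supset\dots\supset J_{m+1}$. Choose $z\in J_{m+1}$. Apply Lemma 2(b) to the center $(x_z,\phi_z)$ and the radii $(r(J_t),w(J_t))$, $t\le m$.

Let $J_t=[i,j]$ correspond to a good box, with associated values $n,w,H,r$. By (9), (10) and $\gamma_k\in[1/4,1]$,

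$$\sum_{k=i}^{j-1}\gamma_k(\phi_k-\phi_z)\ge nw\Big(\frac\beta{16}-\frac1\Lambda\Big).$$

Apply (7) with $\kappa=\kappa_0$ and $a=1$. Since $0\le b\le\lambda$, it bounds the same sum from above by

$$\frac{\lambda r^2}{2\Lambda}+\delta nw+C_1r^2\Big(\delta^{\beta/2}+\sqrt{\vartheta/H}\Big).$$

Divide by $nw$ and use (8) to obtain

$$\frac\beta{32}\le2\kappa_0C_1\sqrt{\vartheta/H}.$$

Thus $H(J_t)\le C\vartheta$. It follows that $H(J_1)\le(2/(\beta\tau))^mC\vartheta$. ∎

**Corollary 2 (Forced variation).** *In Theorem 2, let $I$ be an interval and put $o=\operatorname{osc}_If+\vartheta|I|^\beta$. Suppose that vectors $Y_k$, $k\in I$, satisfy*

$$|Y_k-Y_{k'}|\le\lambda'|x_k-x_{k'}|,\qquad |Y_k|\le e,\qquad \langle Y_k,p_k\rangle\ge g>0.$$

*Then, with $C$ depending also on $\lambda'$,*

$$g\le C\big(e\sqrt{o/|I|}+o\big). \tag{11}$$

*Proof.* By Theorem 2, $I$ is $H$-controlled with $H=C\vartheta$, so $\omega(I)\le C|I|o$. Lemmas 5 and 3, the latter with $\ell=0$, give

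$$\tfrac14g|I|\le-\sum_k\langle Y_k,W_{k+1}-W_k\rangle\le C\big(e\sqrt{\omega(I)}+\omega(I)\big).$$

Divide by $|I|$. ∎

## Appendix B. Convergence of SGD and HalpernSGD

**A Lipschitz form of the Łojasiewicz inequality.** The next lemma supplies the vectors needed in Corollary 2.

**Lemma 6.** *Let $K$ be a closed ball and $c,c'\in\mathbb R$. Take either $h=\mathcal L-c$ and $\hat p=p$, or $h=R-c'$ and $\hat p=y-u$. There are $\lambda',v_0>0$ and $\chi\in(0,1/2]$ such that, for $0<|v|\le v_0$, the set*

$$S_v=\{(y,p):\ y\in K,\ p\in D(y),\ \tfrac12\le h(y)/v\le2\}$$

*carries a $\lambda'$-Lipschitz field $Y$ with*

$$|Y|\le|v|^\chi,\qquad \langle Y,\hat p\rangle\ge|v|/4,\qquad |\langle Y,p\rangle|\le\lambda'|\mathcal L(y)-c|. \tag{12}$$

*Proof.* Treat the two signs of $v$ separately. Fix a parameter $\lambda_1$. Call a field on an $N$-tuple in $S_v$ *admissible* if it is $\lambda_1$-Lipschitz and satisfies the last two inequalities of (12) with $\lambda_1$ in place of $\lambda'$.

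The *cost* of the tuple is the least value of $\max_i|Y_i|$ over admissible fields, or $+\infty$ if there are none. Let $\psi(v)$ be the supremum of the costs, with $\psi(v)=0$ if $S_v$ is empty. Wherever $\psi(v)>0$, choose a tuple $(y_i(v),p_i(v))$ of cost at least $\frac12\min(1,\psi(v))$, definably in $(v,\lambda_1)$.

Apply Lemma 1(a), in the variable $|v|$, to the coordinates of $y_i-y_j$ and to $\mathcal L(y_i)-c$. As in Lemma 2, fix $\lambda_1$ larger than the resulting constant.

Either $\psi$ vanishes for all small $|v|$, or the tuple is defined for all small $|v|$. In the second case, set $Y_i=|v|\,y_i'(v)$. A definable set of finite logarithmic measure misses a neighborhood of zero. Hence Lemma 1(b) gives $Y_i\to0$ and $v\,(h(y_i)/v)'\to0$. By the chain rule,

$$\langle Y_i,\hat p_i\rangle=|v|\,\big(h(y_i)/v+o(1)\big)\ge|v|/4$$

for small $|v|$. Lemma 1(a) and the chain rule give the other conditions for admissibility.

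In both cases, therefore, $\psi(v)\to0$. Polynomial boundedness gives $\psi(v)\le|v|^\chi$ for small $|v|$, with some $\chi\in(0,1/2]$. Proposition 2 completes the proof. ∎

The rest of this appendix proves Theorem 1. The letter $n$ runs over large powers of two, and $[n,2n]$ is called a *window*. With $\bar\eta_k=(1-\alpha_k)\eta_k$, iteration (1) reads

$$\theta^{k+1}=\theta^k-\bar\eta_kp_k-\alpha_k(\theta^k-u)-\bar\eta_k\xi_k.$$

For $i\le k$ in a late window, $\bar\eta_k/\bar\eta_i\in[1/4,1]$.

**Pathwise control of the noise.** Fix a ball $K$ and a number $0<\nu<2\rho-1-2/q$. Replace $\xi_k$ by zero when $\theta^k\notin K$. For $J=[i,j]\subset[n,2n]$, the inequalities of Burkholder and Markov give

$$\mathbb P\Big(\Big|\sum_{k=i}^{j-1}\bar\eta_k\xi_k\Big|^2>n^{-1-\nu}|J|\Big)\le Cn^{-(2\rho-1-\nu)q/2}.$$

A window has fewer than $2n$ dyadic subintervals, so Borel–Cantelli applies to all of them together. Every interval is a union of dyadic intervals, with at most two of each length. Almost surely on the event that all iterates lie in $K$, we therefore have

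$$\Big|\sum_{k=i}^{j-1}\bar\eta_k\xi_k\Big|^2\le Cn^{-1-\nu}(j-i),\qquad n\le i<j\le2n. \tag{13}$$

Countably many balls cover the boundedness event. From now on, fix a bounded path satisfying (13). Constants may depend on the path, but not on $n$.

By (13), $|\theta^{k+1}-\theta^k|^2\le Cn^{-1-\nu}$ on the window. Every function $f$ used below has Lipschitz constant $O(n^{-\rho})$ on $K$. Hence the first two conditions of (3) hold whenever $\vartheta\ge Cn^{-1-\nu}$.

**Decay of the loss.** Let $c=\liminf_k\mathcal L(\theta^k)$. Take $\chi$ and $v_0$ from Lemma 6 for $h=\mathcal L-c$. Fix $\tau>0$ with

$$4\tau\le\nu,\qquad 6\tau<2\chi(1-\rho),$$

and use Theorem 2 with $\beta=\tau$. Put $T_n=n\bar\eta_n\asymp n^{1-\rho}$ and $V_n=n^{-2\tau}/T_n$. We claim that

$$|\mathcal L(\theta^k)-c|\le CV_n,\qquad k\in[n,2n]. \tag{14}$$

Split the window into equal blocks of length $l\asymp n^{1-4\tau}$. On each block, take $f=\bar\eta_n\mathcal L$ and $\gamma_k=\bar\eta_k/\bar\eta_n$, and put the anchor term into $\zeta_k$. Its partial sums have squared norm at most

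$$C(j-i)^2/n^2\le Cn^{-1-4\tau}(j-i).$$

So (3) holds with $\vartheta=Cn^{-1-4\tau}$. By (4), the loss rises by at most

$$e_n=Cn^{-3\tau}/T_n=o(V_n)$$

between any two indices of a block.

Let $v$ and $v^+$ be the values of $\mathcal L-c$ at the start and end of a block. Suppose that $V_n\le|v|\le v_0$, and put $o'=\operatorname{osc}\mathcal L+e_n$ on the block.

If the block leaves $S_v$, then $o'\ge|v|/2$. Otherwise, (11) and (12) give

$$|v|\le C\Big(|v|^\chi\sqrt{o'/(\bar\eta_nl)}+o'\Big).$$

Now $\bar\eta_nl\,|v|^{1-2\chi}\ge C^{-1}T_n^{2\chi}n^{-6\tau}\ge1$ for large $n$. Thus $|v|\le C(\sqrt{|v|o'}+o')$.

In both cases $o'\ge|v|/C$. Since $v-v^+\ge\operatorname{osc}\mathcal L-2e_n$, there is $c_1\in(0,1)$ such that

$$v^+\le v-c_1|v|\qquad\text{whenever }V_n\le|v|\le v_0. \tag{15}$$

A late block endpoint cannot have $v\le-V_n$. Otherwise (15) would drive the endpoint values below $-v_0$, which is impossible at late indices by the definition of $c$.

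There are arbitrarily late endpoints with $v\le v_0$. From such an endpoint onward,

$$v^+\le\max\{(1-c_1)v,\ 2V_n\}.$$

Each window has on the order of $n^{4\tau}$ blocks. So the value at the end of each subsequent window is at most $2V_n$. Since $V_{n/2}\asymp V_n$, this proves (14) at all late block endpoints. The bound $e_n$ on rises extends it to the interior indices.

**Convergence without the anchor.** If $\alpha=0$, apply Theorem 2 to the whole window, with $f=\bar\eta_n\mathcal L$ and $\vartheta=Cn^{-1-\nu}$. By (14), the squared diameter of the iterates in the window is at most

$$Cn\big(\bar\eta_nV_n+n^{-1-\nu+\tau}\big)\le Cn^{-2\tau}.$$

The diameters are summable over powers of two. Thus $\theta^k$ converges, at rate $O(k^{-\tau})$.

**Convergence with the anchor.** Let $\alpha>0$, and now split the window into equal blocks of length $l\asymp n^{1-\tau}$. On a block $J$ starting at $i$, take

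$$f=\bar\eta_i\mathcal L+\alpha_iR,\qquad \gamma_k=\bar\eta_k/\bar\eta_i,\qquad
\zeta_k=-\bar\eta_k\xi_k-(\alpha_k-\gamma_k\alpha_i)(\theta^k-u).$$

Since $|\alpha_k-\gamma_k\alpha_i|\le Cl/n^2$, condition (3) holds with $\vartheta=Cn^{-1-3\tau}$. Both $\vartheta l^\beta$ and $\bar\eta_i|\mathcal L(\theta^k)-c|$ are at most $Cn^{-1-2\tau}$, the latter by (14).

Put $o_J=\operatorname{osc}_JR+n^{-2\tau}$. Since $\alpha_i\asymp1/n$,

$$\operatorname{osc}_Jf+\vartheta l^\beta\le Co_J/n. \tag{16}$$

By (4), $R$ rises by at most $Cn^{-2\tau}$ within $J$, and the iterates in $J$ have diameter at most $C\sqrt{o_Jl/n}$.

Let $O_n=\sum_Jo_J$, the sum running over the $n/l$ blocks. The oscillation of $R$ on the window is at most $O_n$. Telescoping as in (6), and using Cauchy–Schwarz, we obtain

$$O_n\le R(\theta^n)-R(\theta^{2n})+Cn^{-\tau},\qquad
\operatorname{diam}\{\theta^n,\dots,\theta^{2n}\}\le C\sqrt{O_n}. \tag{17}$$

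In particular, $R(\theta^n)$ has a limit $R_\infty$, and $O_n\to0$. Define

$$v_n=R(\theta^n)-R_\infty+n^{-\tau/2},\qquad \Delta_n=v_n-v_{2n}.$$

For some $c_2\in(0,1)$ and all large $n$, (17) gives $\Delta_n\ge O_n+c_2n^{-\tau/2}$. Thus $v_n$ decreases to zero, and $v_n\ge\Delta_n$.

Let $\chi'$ be the exponent in Lemma 6 for $h=R-R_\infty$. We claim that

$$v_n^{1-\chi'}\le C\sqrt{\Delta_n}. \tag{18}$$

This is immediate if $\Delta_n\ge c_2v_n/4$, since $\chi'\le1/2$.

Otherwise, both $O_n$ and $n^{-\tau/2}$ are at most $v_n/4$, so the whole window lies in $S_{v_n}$. By (12), (14) and $v_n\ge c_2n^{-\tau/2}$, the field $Y$ satisfies

$$\langle Y,\ \bar\eta_ip_k+\alpha_i(\theta^k-u)\rangle\ge\frac{\alpha_iv_n}4-Cn^{-1-2\tau}\ge\frac{v_n}{Cn}.$$

Choose a block with $o_J\le O_nl/n$. On it, (11) and (16) give

$$v_n\le C\big(v_n^{\chi'}\sqrt{O_n}+O_nl/n\big).$$

We have $O_n\le\Delta_n\le v_n$ and $l/n\to0$. The last term can therefore be absorbed into the left side, which proves (18).

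By (17), (18) and concavity,

$$\operatorname{diam}\{\theta^n,\dots,\theta^{2n}\}\le C\sqrt{\Delta_n}\le C\,\frac{\Delta_n}{v_n^{1-\chi'}}\le C\big(v_n^{\chi'}-v_{2n}^{\chi'}\big).$$

The right side telescopes, so $\theta^k$ converges.

**Properties of the limit.** We have $c=\mathcal L(\theta^\infty)$. Item 2 of Theorem 1 therefore follows from (14) and the rate obtained for $\alpha=0$.

Suppose that $0\notin D(\theta^\infty)$. By separation and upper semicontinuity, there is a vector $e$ with $\langle e,p_k\rangle\ge1$ for all large $k$. Summing the iteration over a window gives

$$\langle e,\theta^{2n}-\theta^n\rangle\le-T_n/4+O(1)\to-\infty.$$

This contradicts boundedness and proves item 1.

For item 3, suppose that $\langle Y(\theta^\infty),\theta^\infty-u\rangle\neq0$. After changing the sign of $Y$, we may assume that it is positive. By (14),

$$\langle Y(\theta^k),\ \bar\eta_ip_k+\alpha_i(\theta^k-u)\rangle\ge\frac1{Cn}$$

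on every late block of the anchored construction. On a block with $o_J\le O_nl/n$, inequalities (11) and (16) then give $1\le C(\sqrt{O_n}+O_n)$. This contradicts $O_n\to0$ and completes the proof of Theorem 1. ∎
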